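# SGD in the Large, Sample by Sample: Power Laws, a Second Critical Stepsize, and Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** On high-dimensional least squares, the loss of stochastic gradient descent (SGD) follows a deterministic Volterra equation for any bounded number of epochs. We determine what happens over the order $\log n$ epochs needed to reach polynomial accuracy. Even on Gaussian data, and with steps that never expand the error, the losses of the $n$ samples can spread into a power law: the $k$-th largest is about $(n/k)^{1/\alpha}$ times the mean. The index $\alpha>1$ is determined by a scalar *stochastic* Volterra equation. In the convergent regime it is finite exactly below an explicit second critical stepsize, and for isotropic features exactly when the model is overparameterized. The deterministic equation remains accurate in relative error, except with probability about $n^{1-\alpha}$. When $n^\theta$ samples are outliers, the same mechanism produces a freezing transition of random energy type. We find the exact almost sure convergence rate on both sides of it. In the frozen phase this rate, and the stability of SGD, are governed by a fractional moment of order $\theta$.

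## 1 Introduction

An average-case analysis of SGD should say how long a typical run takes and how reliable that prediction is. Paquette, Lee, Pedregosa and Paquette [15] showed that, on least squares with $n$ samples and proportionally many features, the loss converges to the solution of a Volterra equation. They computed the decay rate of that solution, found a critical stepsize $\gamma_*$, and noted a resemblance to freezing in the random energy model [7].

Their limit theorem controls the absolute error over a bounded number of epochs. Reaching accuracy $n^{-b}$ takes order $\log n$ epochs and requires control of the relative error. On this time scale the $n$ samples have very different sampling histories, and a few of them could carry most of the loss.

We show that this effect is described by the response of a single sample to its own updates,

$$g(t)=h(t)-\gamma\int_{(0,t]}h(t-s)\,g(s-)\,\big(dN(s)-ds\big),\qquad h(t)=\int e^{-\gamma tx}\,d\nu(x).\tag{1}$$

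Here $\gamma$ is the stepsize, $N$ is a rate-one Poisson process, and $\nu$ is the spectral measure of the Hessian seen from that sample. The relevant quantities are the moment decay rates

$$\rho_\nu(q)=-\limsup_{t\to\infty}\frac1{qt}\log\mathbb E|g(t)|^{2q},\qquad q>0.\tag{2}$$

This function gives the tail of the stochastic gradients, the failure probability of the Volterra equation, and the almost sure rate in the presence of outliers.

**Notation.** An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if, for each $\epsilon>0$, w.o.p. $X\le n^\epsilon Y$ simultaneously for all indices and times in the stated range. Constants $c,C>0$ do not depend on $n$ or on the sample index.

### 1.1 Problem setting

Let $Ax=b$ be a consistent system with rows $A_1,\dots,A_n$ and a solution $\tilde x$. Put $f_i(x)=\frac12(A_ix-b_i)^2$ and $f=\frac1n\sum_if_i$. SGD draws $i$ uniformly and sets $x\leftarrow x-\frac\gamma n\nabla f_i(x)$, with $\gamma>0$ fixed.

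As in [15], we embed the iterates in continuous time. Sample $i$ is used at the rings of an independent rate-one Poisson clock $N_i$, so one unit of time is one epoch. Write $\tilde N_i(t)=N_i(t)-t$.

Set $a_i=A_i^T/\sqrt n$ and $H=\sum_ia_ia_i^T$. All operators are restricted to the span of the $a_i$. Let $y_t$ be the projection of $\sqrt n(x_t-\tilde x)$ onto this span. Then

$$y_t=\Pi(t,0)y_0,\qquad w_i(t):=\langle a_i,y_t\rangle,\qquad f_i(t)=\tfrac12w_i(t)^2,$$

where $\Pi(t,s)$ is the ordered product of the matrices $I-\gamma a_ia_i^T$ over the rings in $(s,t]$. Let $\nu_i$ be the spectral measure of $H$ at $a_i$. Its mass is $\|a_i\|^2$.

The data are deterministic, and probabilities refer to the clocks. We allow a set $O$ of *outliers*, which is either empty or has size $n^{\theta+o(1)}$ with $0<\theta<1$.

**Assumption 1.1 (Data matrix).** There are constants $0<\lambda^-\le\bar\lambda$ and $c_0>0$ with the following properties.

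1. *Spectrum.* The spectrum of $H$ lies in $[\lambda^--o(1),\bar\lambda]$. The measures $\nu_i$ converge weakly to $\nu$, uniformly over $i\notin O$, and to $\nu_O$, uniformly over $i\in O$. Moreover $\lambda^-=\min\operatorname{supp}\nu$.
2. *Incoherence.* For each $\tau$, for $0\le t\le\tau\log n$ and $m\in\{0,1\}$,
$$|\langle a_i,H^me^{-tH}a_j\rangle|\prec n^{-1/2}e^{-\lambda^-t}\quad(i\ne j),$$
$$\big|\langle a_i,He^{-tH}a_i\rangle-\tfrac1n\operatorname{tr}H^2e^{-tH}\big|\prec n^{-c_0}e^{-\lambda^-t}\quad(i\notin O).$$
3. *Interaction.* For all $i$, $\sum_{j\ne i}\langle a_i,a_j\rangle^2\ge c_0$. For each $\epsilon\in(0,\frac14)$, large $n$ and all $i$, at most $n^{1-\epsilon}$ indices $j$ have $|\langle a_i,a_j\rangle|<n^{-1/2-2\epsilon}$.

**Assumption 1.2 (Initialization).** We have $cn\le\|y_0\|^2\le Cn$. For each $\tau$, $|\langle a_i,e^{-tH}y_0\rangle|\prec e^{-\lambda^-t}$ for $t\le\tau\log n$.

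**Example 1: Orthogonally invariant data.** Take the noiseless model of [15]. The matrix $A$ is orthogonally invariant, $d/n\to r$, and the spectrum of $A^TA/n$ converges to $\mu$. Suppose also that the extreme nonzero eigenvalues converge to the edges $0<\lambda^-\le\lambda^+$ of the nonzero part of $\mu$, and that the limiting spectrum of $AA^T/n$ is not a point mass. Both assumptions then hold with $O=\emptyset$ and $d\nu=rx\,d\mu$. This covers isotropic Gaussian features with $r\ne1$.

**Example 2: Outliers.** In Example 1, multiply $\lfloor n^\theta\rfloor$ of the equations by $\sqrt\zeta$, where $\zeta\ge1$ is fixed. Both assumptions again hold (Appendix A).

### 1.2 Main contributions

The Volterra equation of [15], written with the empirical spectrum, is

$$\psi_n(t)=\frac{\langle y_0,He^{-2\gamma tH}y_0\rangle}{2n}+\int_0^t\mathcal K_n(t-s)\psi_n(s)\,ds,\qquad\mathcal K_n(t)=\frac{\gamma^2}n\operatorname{tr}H^2e^{-2\gamma tH}.\tag{3}$$

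Its limiting kernel and decay rate are

$$\mathcal K(t)=\gamma^2\int xe^{-2\gamma tx}d\nu(x),\qquad\rho=\sup\Big\{\sigma:\int_0^\infty e^{\sigma t}\mathcal K(t)\,dt\le1\Big\}.$$

Let $\kappa$ be the mass of $\nu$. Then $\rho\le2\gamma\lambda^-$, and $\rho>0$ exactly when $\gamma<2/\kappa$. The function $\rho_\nu$ in (2) is continuous and nonincreasing. Define the **tail index**

$$\alpha=\sup\{q>0:\rho_\nu(q)\ge\rho\}.$$

**A power law for the sample losses.** Write $f_{(1)}\ge f_{(2)}\ge\cdots$ for the ordered losses.

**Theorem 1.1 (Power law and sharp failure probability).** *Suppose Assumptions 1.1 and 1.2 hold with $O=\emptyset$. Then $\alpha>1$.*

*If $\alpha<\infty$, then for each $\epsilon\in(0,1)$ there is a $\tau_0$ such that the following hold at $t=\tau\log n$, for every fixed $\tau\ge\tau_0$.*

*(a) With high probability, for all $1\le k\le n^{1-\epsilon}$,*

$$n^{-\epsilon}\Big(\frac nk\Big)^{1/\alpha}\le\frac{f_{(k)}(t)}{f(t)}\le n^{\epsilon}\Big(\frac nk\Big)^{1/\alpha}.$$

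*(b) For large $n$,*

$$n^{1-\alpha-\epsilon}\le\Pr\big(f(t)>2\psi_n(t)\big)\le\Pr\Big(\sup_{s\le t}\Big|\frac{f(s)}{\psi_n(s)}-1\Big|>\epsilon\Big)\le n^{1-\alpha+\epsilon}.$$

*If $\alpha=\infty$, then for all $\epsilon,\tau>0$, w.o.p. $|f/\psi_n-1|\le\epsilon$ and $f_{(1)}\le n^\epsilon f$ throughout $[0,\tau\log n]$.*

Since $\|\nabla f_i\|^2=2\|A_i\|^2f_i$, the norms of the stochastic gradients have tail index $2\alpha$. The theorem also turns the rates of [15] into running times. If $\rho>0$, accuracy $n^{-b}$ is reached w.h.p. after $(b/\rho+o(1))\log n$ epochs.

**A second critical stepsize.** Whether the tail is heavy has an explicit answer.

**Theorem 1.2 (Criticality of the tail).** *Let $\gamma<2/\kappa$. If $\int(x-\lambda^-)^{-1}d\nu\le1$, then $\alpha=\infty$. Otherwise let $\lambda_c\in[0,\lambda^-)$ solve $\int(x-\lambda_c)^{-1}d\nu=1$. Then*

$$\alpha<\infty\iff\gamma<\gamma_{**}:=\frac2{\kappa+\lambda_c},$$

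*and in that case $1<\alpha\le(\rho-2\gamma\lambda_c)^{-1}$.*

The number $\lambda_c$ is the bottom of the limiting spectrum after one sample is deleted. Tails are therefore heavy exactly when SGD converges faster than gradient flow would with one sample missing. They occur *below* the critical stepsize.

**Freezing.** Write $\rho_O=\rho_{\nu_O}$ and $\alpha_O=\sup\{q>0:\rho_O(q)\ge\rho\}$, with $\sup\emptyset=0$.

**Theorem 1.3 (Freezing and the almost sure rate).** *Suppose Assumptions 1.1 and 1.2 hold with $|O|=n^{\theta+o(1)}$.*

*(a) If $\theta<\alpha_O$, then $\sup_{t\le\tau\log n}|f(t)/\psi_n(t)-1|\to0$ in probability for every $\tau$. If $\theta>\alpha_O$, there are $c>0$ and times $t_n=O(\log n)$ such that w.h.p. $f(t_n)\ge n^c\psi_n(t_n)$.*

*(b) Suppose neither $\nu$ nor $\nu_O$ has mass $1/\gamma$. For every $\epsilon>0$ and all large $n$, almost surely*

$$\limsup_{t\to\infty}\Big|\frac1t\log f(t)+\min\{\rho,\rho_O(\theta)\}\Big|\le\epsilon.$$

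In (b), time tends to infinity first, so the formula identifies the top Lyapunov exponent of SGD. The outliers are invisible in the limiting spectrum. Yet the exponent $\theta$ of their number selects which moment of (1) decides convergence.

**Related work.** *High-dimensional limits.* The Volterra equation was extended in [16] to data satisfying resolvent bounds, on which our incoherence assumption is modeled. Fan and Wang [9] derive Poisson-driven equations for a single sample in multi-index models, and (1) is a linear relative of these. A diffusion counterpart appears in [14]. These limit theorems concern bounded time intervals.

*Heavy tails.* Heavy-tailed gradient noise was reported in [19]. The explanations in [11, 12] use Kesten's theory and require steps that sometimes expand the error. An approximate version for finite data sets is given in [17]. Our mechanism comes from data reuse. It acts when every step is nonexpansive, and it gives an index that does not grow with the dimension.

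*Almost sure rates.* The gap between typical and mean-square rates of randomized Kaczmarz was studied in [1]. Mean-square and Lyapunov criteria for the stability of SGD appear in [20] and [5]. We know of no earlier formula interpolating between them.

*Borrowed ideas.* Multiplicative noise with mean-field coupling produces Pareto laws in the model of Bouchaud and Mézard [4]. Freezing of Lyapunov exponents goes back to Cook and Derrida [6]. We use fractional moments in the spirit of [2], and connecting words for matrix products in the spirit of [10].

## 2 Dynamics of SGD: reduction to a single sample

This section outlines the argument. The appendices contain the proofs.

**Step 1: Condition on one clock.** The operator $\Phi_i=\mathbb E[\Pi\mid N_i]$ follows gradient flow for the other samples and makes a rank-one jump when $i$ rings. Its entry $\langle a_i,\Phi_ia_i\rangle$ solves (1). The moments of this scalar control those of $\|\Phi_i\|$ (Appendix B).

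**Step 2: Bound each residual.** The other samples force $w_i$ at the scale $\sqrt f$. Sample $i$ amplifies the square of this forcing by at most a factor $Y_i$ that depends only on $N_i$. The Volterra equation holds while the $Y_i$, and their sum over the outliers, are well below $n$ (Appendix C). The tail of $Y_i$ has index $\alpha$, which explains the probability $n\cdot n^{-\alpha}$.

**Step 3: Exclude cancellation.** Inserting one ring changes a product by a rank-one matrix. This lets us join short, slowly decaying histories into long ones. A brief stretch of SGD then gives two delocalized unit vectors a squared overlap of at least about $1/n$ (Appendix D).

**Step 4: Iterate.** Moving the error to a new sample thus costs a factor $1/n$, and there are $n^\theta$ outliers to choose from. A history of length $L$, decay rate $\sigma$ and probability $e^{-IL}$ is available when $IL\le\theta\log n$. Its net rate is $\sigma+I/\theta$. Minimizing over histories gives $\rho_O(\theta)$ (Appendix E).

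## 3 Explicit formulas for isotropic and whitened features

**Isotropic features.** For the Marchenko–Pastur law, $\kappa=r$ and $\int(x-\lambda^-)^{-1}d\nu=\sqrt r$. If $r>1$, then $\int x^{-1}d\nu=1$, so $\lambda_c=0$. Theorem 1.2 gives, for *every* convergent stepsize,

$$\alpha=\infty\quad(r<1),\qquad 1<\alpha\le1/\rho\quad(r>1).$$

For example, take $r=10$ and $\gamma=1/10$. The rate formula of [15] gives $\rho=(11+\sqrt{41})/20$, so $1<\alpha<1.15$. The Volterra prediction is then wrong by a factor two with probability at least $n^{-0.15}$.

**Whitened features.** Let $\mu=\delta_1$ and $r<1$ in Examples 1 and 2. Then $\nu=r\delta_1$, $\nu_O=r\zeta\,\delta_{1-r+r\zeta}$ and $\rho=2\gamma-\gamma^2r$. For $\nu_O$, equation (1) has the solution $g(t)=r\zeta e^{-\gamma(1-r)t}(1-\gamma r\zeta)^{N(t)}$. Hence

$$\rho_O(q)=2\gamma(1-r)+\frac{1-|1-\gamma r\zeta|^{2q}}q,$$

and $\zeta=1$ gives $\rho_\nu$. Thus $\gamma_{**}=2$, strictly below the convergence threshold $2/r$. For $\gamma<2$, the tail index is the positive root of

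$$1-|1-\gamma r|^{2\alpha}=\alpha\gamma r(2-\gamma).$$

For $\gamma<2/r$, the limiting almost sure rate in Theorem 1.3(b) is positive exactly when

$$|1-\gamma r\zeta|^{2\theta}<1+2\theta\gamma(1-r).\tag{4}$$

At $\theta=1$, (4) is the mean-square stability condition for (1). As $\theta\to0$ it becomes the Lyapunov condition $\log|1-\gamma r\zeta|<\gamma(1-r)$. Each intermediate $\theta$ gives a different threshold, as the case $r=\frac12$, $\gamma=1$ shows.

| Number of outliers | Threshold for $\zeta$ |
|---|---|
| $n^\theta$, $\theta\to0$ | $2+2\sqrt e\approx5.30$ |
| $\sqrt n$ | $5$ |
| $n^\theta$, $\theta\to1$ | $2+2\sqrt2\approx4.83$ |

**Conclusion and future work.** Beyond a bounded number of epochs, SGD is described by the deterministic equation (3) for the mean loss together with the stochastic equation (1) for its distribution over samples. Our results identify exponents, for batch size one and consistent systems with $\lambda^->0$. We do not obtain the constant in the power law. We conjecture that the relative fluctuations of the loss are asymptotically $\alpha$-stable when $\alpha<2$.

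## Appendix: standard tools

We use the following facts.

- **Freedman's inequality** [18, App. B]. If a martingale starts at zero, has jumps at most $b$ and has predictable variation at most $b^2$, then $\Pr(\sup|M|\ge xb)\le2e^{-x^2/(2+2x/3)}$.
- **Kunita's inequality** [3, Thm. 4.4.23]. For predictable $\phi$, $\mathbb E|\int\phi\,d\tilde N|^4\le C\,\mathbb E(\int\phi^2)^2+C\,\mathbb E\int\phi^4$.
- **Esseen's inequality** [8]. For independent $X_j$ with independent copies $X_j'$,
$$\sup_x\Pr\Big(\Big|\sum_jX_j-x\Big|\le2\ell\Big)\le C\Big(\sum_j\mathbb E\min\{1,(X_j-X_j')^2/\ell^2\}\Big)^{-1/2}.$$
- The Mecke formula and the chaos expansion for Poisson processes [13, Chs. 4 and 18].

Write $S(t)=e^{-\gamma tH}$, $h_{ij}(t)=\langle a_i,S(t)a_j\rangle$ and $H^{(i)}=H-a_ia_i^T$. Since $dy=-\gamma Hy\,dt-\gamma\sum_ja_jw_j(t-)\,d\tilde N_j$, we have

$$w_i(t)=\langle a_i,S(t)y_0\rangle-\gamma\sum_j\int_0^th_{ij}(t-s)w_j(s-)\,d\tilde N_j(s).\tag{5}$$

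For a unit vector $v$, Gronwall's and Doob's inequalities give

$$\mathbb E\|\Pi(t,0)v\|^2\le e^{Ct},\qquad\mathbb E\sup_{s\le t}\|\Pi(s,0)v-v\|^2\le Ct\quad\text{if }t\le1.\tag{6}$$

## A Data distributions

**Proposition A.1.** *In Examples 1 and 2, each requirement of Assumptions 1.1 and 1.2 holds with high probability over the data. If $m(z)=\int(x-z)^{-1}d\nu$, then $\nu_O$ has Stieltjes transform $\zeta m/(1+(\zeta-1)m)$.*

By passing to subsequences, the theorems then apply conditionally on the data.

*Proof.* Condition on the singular values of the unscaled matrix, and mark unscaled quantities by a superscript $0$. Since $H^0\preceq H\preceq\zeta H^0$, the spectral bounds hold with $\bar\lambda=\zeta\lambda^++1$.

Fix a contour at distance $\eta$ from $[\lambda^-,\bar\lambda]$. For $z$ on it, put $R_{ij}=\langle a_i,(H-z)^{-1}a_j\rangle$. The matrix $R^0$ is a Haar conjugate of a bounded diagonal matrix, and $m_n=\frac1n\operatorname{tr}R^0\to m$. Let $J=O\cup\{i\}$. Concentration on the sphere and a net in $\mathbb R^J$ give

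$$\|R^0_{JJ}-m_nI\|\prec\sqrt{|J|/n}.$$

With $D$ the diagonal matrix of row multipliers on $J$, the resolvent identity gives

$$R_{JJ}=D\big(I+R^0_{JJ}(D^2-I)\big)^{-1}R^0_{JJ}D.$$

The function $1+(\zeta-1)m$ has no zero on the contour. Indeed $m$ is nonreal off the axis and positive to the left of $\lambda^-$, while $(\zeta-1)|m|<1$ to the right of $\zeta\lambda^+$ because $\kappa\le\lambda^+$.

Up to an error $\prec\sqrt{|J|/n}$ in norm, $R_{JJ}$ is therefore diagonal. Its entries are $\zeta m_n/(1+(\zeta-1)m_n)$ on $O$ and $m_n$ elsewhere.

Row $i$ of $R$ has norm $\prec\sqrt{|O|/n}$ on $O\setminus\{i\}$ and bounded norm on $O^c\setminus\{i\}$. The real and imaginary parts of both pieces are rotationally invariant. Hence $|R_{ij}|\prec n^{-1/2}$ for $j\ne i$.

A fine mesh makes these bounds uniform on the contour. Apply Cauchy's formula, with $\eta$ arbitrarily small. This gives items 1 and 2, since $\frac1n\operatorname{tr}H^2e^{-tH}$ is the average of $\langle a_i,He^{-tH}a_i\rangle$ over $i$.

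The vector $(\langle a_i^0,a_j^0\rangle)_{j\ne i}$ is rotationally invariant. Its squared norm tends to the variance of the limiting spectrum of $AA^T/n$, which is positive. This gives item 3.

By right invariance, we may take the direction of $x_0-\tilde x$ uniform and independent of $A$. Concentration on the sphere gives Assumption 1.2. ∎

## B Analyzing the stochastic Volterra equation

A *system* is an operator $H$ and a vector $a$ in a Hilbert space, with $aa^T\preceq H\preceq\bar\lambda$. Given a clock $N$, let $\Phi(t,s)$ follow the flow $e^{-\gamma u(H-aa^T)}$ between rings, and multiply it by $I-\gamma aa^T$ at each ring in $(s,t]$. Then $\|\Phi(t,s)\|\le C^{N(t)-N(s)}$, and Duhamel's formula reads

$$\Phi(t,s)-S(t-s)=-\gamma\int_{(s,t]}S(t-u)aa^T\Phi(u-,s)\,d\tilde N(u)=-\gamma\int_{(s,t]}\Phi(t,u)aa^TS(u-s)\,d\tilde N(u).\tag{7}$$

Put $g(t,s)=\langle a,\Phi(t,s)a\rangle$. By (7), $g(t)=g(t,0)$ solves (1) for the spectral measure of $H$ at $a$. For a rate $\sigma$, define the *amplification*

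$$Y(t)=\sup_{0\le s\le s'\le t}e^{\sigma(s'-s)}\|\Phi(s',s)\|^2\ge1.$$

The system $(H,a_i)$ with clock $N_i$ gives $\Phi_i$, $g_i$ and $Y_i$. Note that $\Phi_i(t,s)=\mathbb E[\Pi(t,s)\mid N_i]$.

The *limit system* of $\nu'\in\{\nu,\nu_O\}$ is multiplication by $x$ on $L^2(\nu')$, with $a=1$. It is a system because $\int x^{-1}d\nu'=\lim\langle a_i,H^{-1}a_i\rangle\le1$. We say that $i$ has *type* $\nu'$ if $\nu_i\to\nu'$.

The bound $|g(t)|\le C^{1+N(t)}$ and the event of no rings show that $\rho_{\nu'}$ is finite. By Hölder's inequality it is nonincreasing and $q\rho_{\nu'}(q)$ is concave. In particular it is continuous.

**Lemma B.1.** *If $2\gamma H\succeq\sigma$, $q>0$ and $t\ge1$, then*

$$\mathbb EY(t)^q\le Ct^C\Big(1+\int_0^t\mathbb E\big(e^{\sigma s}g(s)^2\big)^qds\Big),$$

*where $C$ depends only on $q,\gamma,\sigma,\bar\lambda$.*

*Proof.* Put $Z=Y(t)^{1/2}$, $p=2q$ and $M=1+t+N(t)$. Let $\omega$ be the measure $dN+du$ on $[0,t]$. For $u'<u$ put $\hat g=e^{\sigma(u-u')/2}|g(u-,u')|$, so that $\hat g\le CZ$.

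Substituting the second identity of (7) into the first gives

$$Z\le C\Big(M+\iint_{u'<u}\hat g\,d\omega\,d\omega\Big).$$

If $p\ge1$, use Hölder's inequality. If $p<1$, use $\hat g\le CZ^{1-p}\hat g^p$ and divide by $Z^{1-p}\ge1$. In both cases $Z^p\le CM^C(1+\iint\hat g^p\,d\omega\,d\omega)$.

The value $\hat g$ depends only on the rings strictly between $u'$ and $u$. By the Mecke formula, the double integral has mean at most $4t\int_0^t\mathbb E(e^{\sigma s}g(s)^2)^qds$. This proves the bound on the event $N(t)\le t^2$. Its complement contributes $O(1)$, since $Z\le C^{t+N(t)}$. ∎

**Lemma B.2.** *If $\sigma<\min\{\rho_{\nu'}(q),2\gamma\lambda^-\}$, then $\mathbb EY_i(t)^q\le C(1+t)^2$ for all $t$, all large $n$ and all $i$ of type $\nu'$.*

*Proof.* On a fixed interval $[0,T]$, $h_{ii}\to h$ uniformly. By (1) and Gronwall's inequality, $g_i\to g$ uniformly over histories with a bounded number of rings. The convergence is dominated by $C^{1+N(T)}$.

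Choose $\sigma'>\sigma$ still below the minimum in the statement. Lemma B.1 at rate $\sigma'$ gives

$$\limsup_n\max_i\mathbb E\big(e^{\sigma T}\|\Phi_i(T,0)\|^2\big)^q\le CT^Ce^{-q(\sigma'-\sigma)T}.$$

Fix $T$ so that the right side is below one, and cut time into blocks of length $T$. An interval consists of full blocks and at most two partial blocks. The norm over a partial block is at most $C$ raised to the number of rings in that block. Use submultiplicativity and independence, and sum over the first and last block. ∎

**Lemma B.3.** *We have $\alpha>1$.*

*Proof.* By Cauchy–Schwarz, $\gamma^2h(t)^2\le\mathcal K(t)\int x^{-1}d\nu\le\mathcal K(t)$. At $t=0$ the outer inequality is strict, by Assumption 1.1(3). So the bounded function $\hat h(t)=e^{\rho t/2}h(t)$ satisfies $\gamma\|\hat h\|_2<1$.

On $L^p(\Omega\times[0,T])$, let $\mathcal A$ be the predictable projection followed by

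$$\phi\mapsto\gamma\int_{(0,t)}\hat h(t-s)\phi(s)\,d\tilde N(s).$$

Its $L^2$ norm is at most $\gamma\|\hat h\|_2$. Its $L^4$ norm is bounded independently of $T$, by Kunita's and Young's inequalities. By Riesz–Thorin interpolation, its $L^{2q}$ norm is at most $1-c$ for some $q>1$, uniformly in $T$.

The process $\hat g=e^{\rho t/2}g$ solves $\hat g=\hat h-\mathcal A\hat g$ almost everywhere. Hence $\int_0^\infty\mathbb E|\hat g|^{2q}<\infty$. Lemma B.1 for the limit system now gives $\rho_\nu(q)\ge\rho$. ∎

**Proof of Theorem 1.2.** In the limit system, $H-aa^T\succeq\lambda^-$ when $\int(x-\lambda^-)^{-1}d\nu\le1$. Otherwise its lowest eigenvalue is $\lambda_c$, with eigenvector $(x-\lambda_c)^{-1}$, which is not orthogonal to $a$. The jumps are contractions because $\gamma\kappa<2$.

In the first case, $\rho_\nu(q)\ge2\gamma\lambda^-\ge\rho$ for all $q$. In the second,

$$2\gamma\lambda_c\le\rho_\nu(q)\le2\gamma\lambda_c+1/q,$$

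where the upper bound comes from the event of no rings. So $\alpha<\infty$ exactly when $\rho>2\gamma\lambda_c$, and then $\alpha\le(\rho-2\gamma\lambda_c)^{-1}$. Finally, $\rho>2\gamma\lambda_c$ is equivalent to

$$1>\int_0^\infty e^{2\gamma\lambda_ct}\mathcal K(t)\,dt=\frac\gamma2\int\frac{x\,d\nu}{x-\lambda_c}=\frac\gamma2(\kappa+\lambda_c).\qquad∎$$

The next lemma constructs slowly decaying histories. Put

$$z_i=H^{(i)}a_i=\sum_{j\ne i}\langle a_i,a_j\rangle a_j,$$

so that $\langle a_i,z_i\rangle\ge c_0$.

**Lemma B.4 (Slow histories).** *Suppose $\rho':=\rho_{\nu'}(q)\le2\gamma\lambda^-$, and let $\eta>0$. There are $\sigma<\rho'$, $T'>0$ and $C$ with the following property. For large $n$, every $i$ of type $\nu'$ and every positive multiple $L$ of $T'$, the event*

$$Y_i(L)\le C,\qquad\langle a_i,\Phi_i(L,0)z_i\rangle^2\ge e^{-(\sigma+\eta)L}\tag{8}$$

*has probability at least $e^{-q(\rho'-\sigma)L}$.*

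We call $i$ *slow* on $[0,L]$ when (8) holds. These events are independent over $i$.

*Proof.* Set $\epsilon=\eta/(3+3/q)$. We take $T$ large first, and then $n$ large.

*One block.* Along a sequence $T\to\infty$, $\mathbb E|g(T)|^{2q}=e^{-q\rho'T+o(T)}$. The events $N(T)>T^2$ and $g(T)^2<e^{-(\rho'+1)T}$ contribute negligibly. The remaining values of $g(T)^2$ fall into $O(T^2)$ dyadic ranges. So there are $\beta=O(T)$ and an event $E$ with

$$\Pr(E)\ge e^{-q(\rho'-\beta)T-o(T)},$$

on which $N(T)\le T^2$ and $g(T)^2\ge e^{-\beta T}$.

Let $E_i$ be the event that $N_i$ lies in $E$ and $\|\Phi_i(T,0)\|^2\le e^{-(\beta-\epsilon)T}$. Lemma B.2 at rate $\rho'-\epsilon/2$ and Markov's inequality give $\Pr(E_i)\ge\frac12\Pr(E)$.

Put $s_0=e^{-\epsilon T}$, and let $a',a''$ be within $Cs_0$ of $a_i$. Since $g_i\to g$ uniformly on $E$, on $E_i$ we have

$$|\langle a'',\Phi_i(T,0)a'\rangle|\ge\tfrac12e^{-\beta T/2}.\tag{9}$$

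*Joining blocks.* Let $T'=T+s_0$ and $L=kT'$. Divide $[0,L]$ into $k$ gaps of length $s_0$, each followed by a block of length $T$. Require a copy of $E_i$ on each block.

Choose any one point in each gap, and consider the $2^k$ ways of placing rings at these points. Omitting a ring changes the operator of its gap by $\gamma a'a''^T$, with $a',a''$ within $Cs_0$ of $a_i$.

The alternating sum of $\langle a_i,\Phi_i(L,0)z_i\rangle$ over the $2^k$ choices therefore factorizes. It equals $\gamma^k$, times $k$ factors of the form (9), times a factor $\langle a'',z_i\rangle\ge c_0/2$. Hence some choice satisfies

$$\langle a_i,\Phi_i(L,0)z_i\rangle^2\ge(c_0/2)^2(\gamma/4)^{2k}e^{-\beta kT}\ge e^{-(\beta+\epsilon)L}.$$

Each pattern of zero or one rings per gap has probability at least $(s_0/e)^k$, and the positions of its rings are uniform. Averaging over the chosen points shows that the resulting event has probability at least

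$$\big(\Pr(E_i)s_0/e\big)^k\ge e^{-[q(\rho'-\beta)+2\epsilon]L}.$$

In particular $q(\rho'-\beta)+2\epsilon\ge0$.

Take $\sigma=\beta-(2+3/q)\epsilon$. Then $\sigma<\rho'$, $\beta+\epsilon=\sigma+\eta$, and the probability bound follows. A full gap and block have squared norm at most $Ce^{-(\beta-\epsilon)T}\le e^{-\sigma T'}$. A partial one contains at most $T^2+1$ rings. Thus $Y_i(L)\le C$. ∎

## C Estimates based on martingale concentration

**Lemma C.1.** *For each $\sigma<\rho$ and large $n$, $\int_0^\infty e^{\sigma t}\mathcal K_n\le1-c$ and $\psi_n(t)\le Be^{-\sigma t}$ for a constant $B$. Moreover $\psi_n(t)=n^{o(1)}e^{-\rho t}$, uniformly for $t\le\tau\log n$.*

*Proof.* We have

$$\int_0^\infty e^{\sigma t}\mathcal K_n\,dt=\frac1n\sum_i\int\frac{\gamma^2x}{2\gamma x-\sigma}\,d\nu_i\longrightarrow\int_0^\infty e^{\sigma t}\mathcal K\,dt<1.$$

The forcing in (3) is at most $Ce^{-\sigma t}$. This gives the upper bound.

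For $\sigma>\rho$, choose $T$ such that $\int_0^Te^{\sigma t}\mathcal K_n>1$ for large $n$. The forcing shows that $e^{\sigma t}\psi_n(t)>c$ on $[0,T]$. By (3), this function cannot reach $c$ for a first time later. ∎

Given $\sigma$ and $\delta\in(0,1)$, define

$$\vartheta=\inf\Big\{t:\max_iY_i(t)+\sum_{i\in O}Y_i(t)>n^{1-\delta}\Big\}.$$

**Proposition C.2.** *Fix $\sigma<\rho$, $\delta$ and $\tau$. For $s\le t\le\tau\log n$ with $t<\vartheta$,*

$$w_i(t)^2\prec Y_i(t)e^{-\sigma t},\tag{10}$$

$$|f(t)-\psi_n(t)|\prec(n^{-c_0}+n^{-\delta/2})e^{-\sigma t},\tag{11}$$

$$\|\Pi(t,s)^Ta_i\|^2\prec Y_i(t)e^{-\sigma(t-s)}.\tag{12}$$

*Proof.* With overwhelming probability, each clock rings at most $\log^2n$ times before $\tau\log n$. Let $T_B$ be the first time that $f(t)\ge2Be^{-\sigma t}$. We first work with $t\le T_B$.

*The residuals.* Let $\xi_i(t)$ be the right side of (5) without the term $j=i$. For fixed $t$, its stochastic integral is a martingale in the upper limit of integration. Incoherence gives

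$$\sum_{j\ne i}h_{ij}(t-s)^2w_j(s-)^2\prec e^{-\sigma t}.$$

This bounds both the squared jumps and the rate of predictable variation. By Freedman's inequality and Assumption 1.2, $\xi_i(t)^2\prec e^{-\sigma t}$.

To make the bound uniform in $t$, apply the maximal inequality with the kernel parameter $t$ on a grid of mesh $n^{-D}$. The kernels are Lipschitz in $t$. The stopped integrands and the total variations of the clocks are polynomially bounded. So the interpolation error is negligible for large $D$.

Now $w_i=\xi_i-\gamma\int h_{ii}(t-s)w_i(s-)\,d\tilde N_i$. By (7), the solution of this equation is

$$w_i(t)=\xi_i(t)-\gamma\int_{(0,t]}g_i(t,s)\,\xi_i(s-)\,d\tilde N_i(s).$$

Bounding the integral pathwise proves (10) for $t\le T_B$.

*The loss.* Fix $t$ and put $P_s=He^{-2\gamma(t-s)H}$, so $\|P_s\|\le Ce^{-\sigma(t-s)}$. A ring of $i$ changes $\frac1{2n}\langle y_s,P_sy_s\rangle$ by

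$$\Delta_i=\frac1{2n}\big(-2\gamma w_i\langle a_i,P_sy\rangle+\gamma^2w_i^2\langle a_i,P_sa_i\rangle\big).$$

Summed over $i$, the first term cancels the derivative of $P_s$. Thus

$$f(t)=\frac{\langle y_0,P_0y_0\rangle}{2n}+\frac{\gamma^2}{2n}\sum_i\int_0^t\langle a_i,P_sa_i\rangle w_i^2\,ds+\sum_i\int_0^t\Delta_i\,d\tilde N_i.$$

Replace $\gamma^2\langle a_i,P_sa_i\rangle$ by $\mathcal K_n(t-s)$. The error from $i\notin O$ is $\prec n^{-c_0}e^{-\sigma t}$, by incoherence. The error from $O$ is $\prec n^{-\delta}e^{-\sigma t}$, by (10).

Stop the martingale also when $\max_iw_i^2>n^{1-\delta+\epsilon}e^{-\sigma s}$. By (10), w.o.p. this does not occur in the range considered. Before this time,

$$\sum_i\Delta_i^2\le Cn^{-2}\max_iw_i^2\,\|P_s\|^2\|y\|^2\le Cn^{-\delta+\epsilon}e^{-2\sigma t}.$$

Freedman's inequality and the same grid show that the martingale is $\prec n^{-\delta/2}e^{-\sigma t}$.

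Subtract (3) and use $\int e^{\sigma t}\mathcal K_n\le1-c$. This proves (11) for $t\le T_B$. Since $\psi_n\le Be^{-\sigma t}$, w.o.p. $T_B$ does not occur in the stated range. So (10) and (11) hold throughout.

*The propagator.* The proof used only the upper bounds in Assumption 1.2. These hold w.o.p. for an independent standard Gaussian $y_0$ in the span of the $a_i$. Given the clocks, and for any choice of $(i,t)$, such a vector has $|w_i(t)|\ge\frac12\|\Pi(t,0)^Ta_i\|$ with probability at least $\frac12$. So (10) implies (12) for $s=0$.

For general $s$, restart at each ring by the strong Markov property. With overwhelming probability there are at most $n^2$ rings, at most one time unit apart. The restarted amplifications are bounded by the original ones. ∎

Let $L=\tau\log n$, $1<q<\alpha$ and $\sigma<\rho$. If there are outliers, also let $\theta<q'\le1$ and $\sigma<\rho_O(q')$. Lemma B.2 and the inequality $(\sum Y_i)^{q'}\le\sum Y_i^{q'}$ give

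$$\Pr(\vartheta\le L)\le n^{1-q(1-\delta)+o(1)}+\mathbb 1_{O\ne\emptyset}\,n^{\theta-q'(1-\delta)+o(1)}.\tag{13}$$

In particular, if $\sigma<\rho$, and $\sigma<\rho_O(\theta)$ when $O\neq\emptyset$, then $\vartheta>L$ w.h.p. for small $\delta$.

Call $v\ne0$ **$\epsilon$-spread** if at least $n^{1-\epsilon}$ indices $j$ satisfy $|\langle a_j,v\rangle|\ge n^{-1/2-\epsilon}\|v\|$. Assumption 1.2 makes $y_0$ $\epsilon$-spread for each $\epsilon$ and large $n$.

**Corollary C.3.** *Suppose $O=\emptyset$ or $\theta<\alpha_O$. Fix $\epsilon,\tau>0$ and $1<q<\alpha$. With high probability, for all $t\le\tau\log n$,*

$$|f/\psi_n-1|\le\epsilon,\qquad\sum_{i\notin O}(f_i/f)^q\le n^{1+\epsilon},\qquad y_t\text{ is }\epsilon\text{-spread}.$$

*Proof.* If there are outliers, fix $\theta<q'<\min\{1,\alpha_O\}$. Fix $\delta$ so that the exponents in (13) are negative. For small $\epsilon'>0$, take $\sigma=\rho-\epsilon'/\tau$. Then $e^{-\sigma t}\le n^{\epsilon'+o(1)}\psi_n(t)$.

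The first claim follows from (11). By (10), Lemma B.2 and Markov's inequality, $\sum_{i\notin O}(f_i/f)^q\le n^{1+2q\epsilon'}$ and $\sum_{i\in O}f_i=o(nf)$. Hölder's inequality then gives at least $cn^{1-2q\epsilon'/(q-1)}$ indices with $f_i\ge f/2$. Since $f\ge c\|y_t\|^2/n$, the claims follow for small $\epsilon'$. ∎

## D Estimates based on anti-concentration

**Lemma D.1 (Slow samples are spread).** *Take $\sigma<\rho$ and $\eta$ as in Lemma B.4, and let $L\le\tau\log n$ with $\eta\tau<\epsilon<1$. With overwhelming probability on $\{\vartheta>L\}$, the following holds for every $i$ that is slow on $[0,L]$. The vector $u_i=\Pi(L,0)^Ta_i$ is $\epsilon$-spread, and $\|u_i\|^2\ge ce^{-(\sigma+\eta)L}$.*

*Proof.* Duhamel's formula gives

$$\langle u_i,z_i\rangle-\langle a_i,\Phi_i(L,0)z_i\rangle=-\gamma\sum_{j\ne i}\int_0^L\langle a_i,\Pi(L,s)a_j\rangle\langle a_j,\Phi_i(s,0)z_i\rangle\,d\tilde N_j(s).$$

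Given $N_i$, the right side is a martingale in reversed time.

By the first identity in (7), incoherence and $Y_i(L)\le C$, we have $\langle a_j,\Phi_i(s,0)z_i\rangle^2\prec n^{-1}e^{-\sigma s}$ for $j\ne i$. By (12), $\sum_j\langle a_i,\Pi(L,s)a_j\rangle^2\prec e^{-\sigma(L-s)}$. Stop the reversed martingale when the latter bound fails. Freedman's inequality shows that its square is $\prec n^{-1}e^{-\sigma L}$.

By (8), it follows that $\langle u_i,z_i\rangle^2\ge\frac14e^{-(\sigma+\eta)L}$. This gives the norm bound.

Also $\|u_i\|^2\prec e^{-\sigma L}$ by (12). The coefficients of $z_i=\sum_{j\ne i}\langle a_i,a_j\rangle a_j$ are $\prec n^{-1/2}$. Therefore

$$\sum_j|\langle a_j,u_i\rangle|\ge n^{1/2-\eta\tau/2-o(1)}\|u_i\|.$$

Terms below $n^{-1/2-\epsilon}\|u_i\|$ contribute negligibly. By Cauchy–Schwarz, at least $n^{1-\eta\tau-o(1)}$ terms remain. ∎

**Lemma D.2 (Overlap).** *Let $0<\epsilon\le10^{-4}$ and $C_0=2500$. There are deterministic times $s_n\to0$ such that, uniformly over $\epsilon$-spread vectors $u,v$,*

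$$\Pr\big(\langle u,\Pi(s_n,0)v\rangle^2\ge n^{-1-C_0\epsilon}\|u\|^2\|v\|^2\big)\to1.$$

*Proof.* Normalize $u$ and $v$.

*Step 1: a common set of indices.* Let $0<\beta<1/26$. Suppose $n^{1-\beta}$ indices $j$ satisfy both $|\langle a_j,u\rangle|\ge n^{-1/2-\beta}$ and $|\langle a_j,v\rangle|\ge n^{-1/2-\beta}$. Put

$$t=n^{-20\beta},\qquad\ell=n^{-1/2-15\beta},\qquad F=\langle u,\Pi(t,0)v\rangle.$$

We claim that $\Pr(|F|\le\ell)\to0$ uniformly.

Let $X_j=\mathbb E[F\mid N_j]=\langle u,\Phi_j(t,0)v\rangle$, and write $F=\mathbb EF+\sum_j(X_j-\mathbb EF)+R$. The remainder $R$ consists of the terms of the chaos expansion that involve at least two different clocks. Hence $\mathbb ER^2$ is at most the integrated mean square of the second differences of $F$ over pairs of different clocks.

Adding rings of $j$ at time $s$ and of $k\ne j$ at time $s'<s$ gives the second difference

$$\gamma^2\langle u,\Pi(t,s)a_j\rangle\,\langle a_j,\Pi(s,s')a_k\rangle\,\langle a_k,\Pi(s',0)v\rangle.$$

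The three factors are independent. The mean squares of the outer factors have bounded sums over $j$ and $k$, by (6).

For the middle factor, put $m(s)=\mathbb E\langle a_j,\Pi(s,0)a_k\rangle^2$. By (5), (6) and incoherence, $m(s)\le n^{-1+o(1)}+C\int_0^sm$. So $m\le n^{-1+o(1)}$, and

$$\mathbb ER^2\le t^2n^{-1+o(1)}=o(\ell^2).$$

If $N_j$ has one ring, at time $s$, and its independent copy has none, then

$$|X_j-X_j'|=\gamma\,\big|\langle a_j,e^{-\gamma(t-s)H^{(j)}}u\rangle\langle a_j,e^{-\gamma sH^{(j)}}v\rangle\big|.$$

We have the identity

$$e^{-\gamma sH^{(j)}}=S(s)+\gamma\int_0^se^{-\gamma(s-s')H^{(j)}}a_ja_j^TS(s')\,ds'.$$

So the two factors, as sequences in $j$, are within $Ct$ in $\ell^2$ of $\langle a_j,u\rangle$ and $\langle a_j,v\rangle$. For each $s$, all but $Ct^2n^{1+2\beta}$ of the common indices therefore give a difference of at least $cn^{-1-2\beta}$.

The sum in Esseen's inequality is at least $ct\,n^{1-\beta}n^{-2-4\beta}\ell^{-2}=cn^{5\beta}$. The claim follows.

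*Step 2: the general case.* By Assumption 1.1(3) with parameter $2\epsilon$, Step 1 applies with $\beta=5\epsilon$ to $v$ and each $a_k/\|a_k\|$. Put $v'=\Pi(n^{-100\epsilon},0)v$.

By Markov's inequality, w.h.p. half of the indices $k$ that witness the spread of $u$ satisfy $|\langle a_k,v'\rangle|\ge cn^{-1/2-75\epsilon}$. Also $\frac12\le\|v'\|\le2$ w.h.p., by (6). Apply Step 1 to $u$ and $v'/\|v'\|$ with $\beta=76\epsilon$. ∎

**Lemma D.3 (Every vector spreads).** *Suppose all matrices $I-\gamma a_ia_i^T$ are invertible, and fix $\epsilon\in(0,1)$. The first time $W$ at which $\Pi(t,0)v$ is $\epsilon$-spread satisfies $\mathbb EW^2\le C$, uniformly in $v\ne0$ and large $n$.*

*Proof.* Let $\|v\|=1$, $v_j=\langle a_j,\Pi(t,0)v\rangle$ and $\ell=n^{-1/2+\epsilon/4}$. Define

$$\Psi=\sum_k\varphi(v_k),\qquad\varphi(x)=\frac{x^2}{1+x^2/\ell^2}.$$

Then $\varphi\le\min\{x^2,\ell^2\}$, $(\varphi')^2\le4\varphi$ and $\varphi''\ge-1$. Also $\varphi''\ge1$ on $[-\ell/4,\ell/4]$. A bounded vector that is not $\epsilon$-spread has $\Psi\le n^{1-\epsilon}\ell^2+Cn^{-2\epsilon}=o(1)$.

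Let $W'$ be the minimum of $W$, a small constant $t_0$, and the exit time of the norm from $[\frac12,2]$. Before $W'$, a ring of $j$ shifts each $v_k$ with $k\ne j$ by $-\gamma\langle a_k,a_j\rangle v_j=o(\ell)$. At most $C\ell^{-2}$ coordinates exceed $\ell/8$ in size. Taylor's formula bounds the drift of $\Psi$ from below by

$$-C\sqrt\Psi-\Psi+\frac{\gamma^2}2\sum_jv_j^2\big(c_0-\ell^{-2}n^{-1+o(1)}\big)\ge c.$$

The three terms come from the linear part, the coordinates $k=j$, and the quadratic part. Hence

$$c\,\mathbb EW'\le\mathbb E\Psi(W')\le C\Pr(W\le t_0)+o(1).$$

By (6), for small $t_0$ the norm exits before $t_0$ with probability at most $\frac14$. So either $\Pr(W\le t_0)\ge\frac14$, or $\mathbb EW'\ge t_0/2$. In both cases $\Pr(W\le t_0)\ge c$. The Markov property gives exponential tails for $W$. ∎

## E Proofs of the main theorems

### E.1 Proof of Theorem 1.1

Lemma B.3 gives $\alpha>1$.

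**Upper bounds.** For $1<q<\alpha$ and any $\epsilon'>0$, Corollary C.3 gives $f_{(k)}/f\le(n^{1+\epsilon'}/k)^{1/q}$ w.h.p. Taking $q$ close to $\alpha$ proves the upper bound in (a).

For (b), take $q$ close to $\alpha$, then $\delta$ small, then $\sigma$ close to $\rho$. By (11) and Lemma C.1, the relative error tends to zero w.o.p. on $\{\vartheta>\tau\log n\}$. Now apply (13).

If $\alpha=\infty$, every $q$ is allowed. Lemma B.2 then gives $Y_i(\tau\log n)\prec1$ for each $\sigma<\rho$. The last assertion of the theorem follows from (10) and (11).

**Lower bounds.** Fix $q>\alpha$, so that $D:=\rho-\rho_\nu(q)>0$. Fix a small $\epsilon'>0$. Apply Lemma B.4 with $\eta<D\epsilon'/2$, obtaining $\sigma$ and $T'$.

For $b\in(0,2]$, let $L$ be the largest multiple of $T'$ not exceeding $b\log n/(\rho-\sigma)$. Then $L\le(2/D)\log n$. Set $\tau_0=2/D+1$.

Each sample is slow on $[t-L,t]$, independently, with probability at least $e^{-q(\rho-\sigma)L}\ge n^{-qb}$. Take $s_n$ from Lemma D.2 with parameter $\epsilon'$, and put $s=t-L-s_n$. Then

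$$w_i(t)=\langle u_i,\Pi(s+s_n,s)\,y_s\rangle,\qquad u_i=\Pi(t,t-L)^Ta_i.$$

The three objects in this inner product are independent.

By Corollary C.3, w.h.p. $y_s$ is $\epsilon'$-spread and $\|y_s\|^2\ge n^{1-o(1)}e^{-\rho s}$. Let $\mathcal G$ be the event $\{\vartheta>L\}$ for the clocks restarted at $t-L$. It holds w.h.p., by (13).

By Lemma D.1, w.o.p. on $\mathcal G$, every slow $i$ has $u_i$ $\epsilon'$-spread with $\|u_i\|^2\ge cn^{b-\epsilon'}e^{-\rho L}$. Condition on $y_s$ and on the clocks after $t-L$. By Lemma D.2, each such $i$ satisfies

$$f_i(t)\ge n^{b-(C_0+2)\epsilon'}\psi_n(t)\tag{14}$$

with conditional probability $1-o(1)$, uniformly in $i$.

For (a), take $b<1/q$. With high probability there are at least $\frac12n^{1-qb}$ slow samples. By Markov's inequality, half of them satisfy (14). Use a fine finite grid of values of $b$, with $q$ close to $\alpha$ and $\epsilon'$ small. Monotonicity in $k$ gives the lower bound for all $k\le n^{1-\epsilon}$.

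For (b), take $b=1+(C_0+3)\epsilon'$, so that (14) forces $f(t)>2\psi_n(t)$. Without outliers, $\mathcal G=\bigcap_i\{Y_i(L)\le n^{1-\delta}\}$, up to an immaterial choice at equality. Conditionally on this intersection, the clocks remain independent, and each sample is slow with probability at least $n^{-qb}$. So with probability at least $cn^{1-qb}$, the event $\mathcal G$ holds and some sample is slow.

The exceptional event in Lemma D.1 has probability smaller than every power of $n$. Hence $\Pr(f(t)>2\psi_n(t))\ge cn^{1-qb}$. Take $q$ close to $\alpha$ and $\epsilon'$ small. ∎

### E.2 Proof of Theorem 1.3

The first half of (a) is Corollary C.3. Put $\rho_\infty=\min\{\rho,\rho_O(\theta)\}$.

**The loss decays at least at rate $\rho_\infty$.** Fix $\sigma<\rho_\infty$ and $L=\tau\log n$. By (12) and (13), w.h.p.

$$\|\Pi(L,0)\|^2\le C\sum_i\|\Pi(L,0)^Ta_i\|^2\le n^3e^{-\sigma L}.$$

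Let $X=\log\|\Pi(L,0)\|^2+\sigma L$. By (6), $\mathbb Ee^X\le n^C$, so $\mathbb EX_+^2\le C\log^2n$. Thus $\mathbb EX\le4\log n$ for large $n$. Submultiplicativity and the law of large numbers give

$$\limsup_{t\to\infty}\frac1t\log f(t)\le-\sigma+\frac4\tau\qquad\text{almost surely}.$$

Take $\sigma$ close to $\rho_\infty$ and $\tau$ large.

**One cycle.** We claim that for each $\eta>0$ there are $\epsilon'>0$ and $L\asymp\log n$ such that, uniformly over $\epsilon'$-spread $v$, w.h.p.

$$\|\Pi(s_n+L,0)v\|^2\ge e^{-(\rho_\infty+C_1\eta)L}\|v\|^2.\tag{15}$$

Here $C_1$ is an absolute constant, and $s_n$ comes from Lemma D.2.

*Case $\rho_O(\theta)\le\rho$.* Apply Lemma B.4 to $\nu_O$ with $q=\theta$. Define

$$\frac1\tau=\rho_O(\theta)-\sigma+10^5\eta,\qquad\epsilon'=2\eta\tau\le10^{-4}.$$

Let $L$ be the largest multiple of $T'$ not exceeding $\tau\log n$. The expected number of outliers that are slow on $[s_n,s_n+L]$ is at least

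$$n^{\theta[1-(\rho_O(\theta)-\sigma)\tau]+o(1)}\to\infty.$$

So w.h.p. there is one, say $i$. By (13) and Lemma D.1, w.h.p. $u=\Pi(s_n+L,s_n)^Ta_i$ is $\epsilon'$-spread and $\|u\|^2\ge ce^{-(\sigma+\eta)L}$. Since $u$ is independent of $\Pi(s_n,0)$, Lemma D.2 gives

$$\|\Pi(s_n+L,0)v\|^2\ge c\,\langle u,\Pi(s_n,0)v\rangle^2\ge cn^{-1-C_0\epsilon'}e^{-(\sigma+\eta)L}\|v\|^2.$$

Substituting the values of $\tau$ and $\epsilon'$ gives (15).

*Case $\rho_O(\theta)>\rho$.* By continuity, $\theta<\alpha_O$. Take $\epsilon'=10^{-4}$, $L=\eta^{-1}\log n$ and $u=\Pi(s_n+L,s_n)^Ty_0$. By time reversal, $u$ has the law of $y_L$. Corollary C.3 shows that w.h.p. it is $\epsilon'$-spread with $\|u\|^2\ge n^{1-o(1)}e^{-\rho L}$. Lemma D.2 gives

$$\|\Pi(s_n+L,0)v\|^2\ge\frac{\langle u,\Pi(s_n,0)v\rangle^2}{\|y_0\|^2}\ge n^{-2}e^{-\rho L}\|v\|^2,$$

which is (15).

If $\theta>\alpha_O$, then $\rho_\infty<\rho$. Apply (15) to $v=y_0$ with $\eta$ small, and compare with Lemma C.1. This proves the second half of (a).

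**The loss decays at most at rate $\rho_\infty$.** Under the hypothesis of (b), $|1-\gamma\|a_j\|^2|\ge c$ for all $j$. A ring of $j$ therefore changes $\log\|y\|^2$ by at most $Cw_j^2/\|y\|^2$. These bounds sum to at most $C$ over $j$. Hence the total variation of $\log\|y\|^2$ up to a stopping time $W$ has second moment at most $C(1+\mathbb EW^2)$.

Divide the trajectory into cycles. In each cycle, wait until the state is $\epsilon'$-spread, and then run for time $s_n+L$.

By Lemma D.3, the waiting time and the change of $\log\|y\|^2$ during it are bounded in $L^2$. By the variation bound and Cauchy–Schwarz, failure of (15) costs $o(L)$ in expectation.

Let $\Delta_m$ be the change of $\log\|y\|^2$ in cycle $m$, and let $L_m$ be the length of that cycle. For large $n$, the variables

$$\Delta_m+\big(\rho_\infty+(C_1+1)\eta\big)L_m$$

have nonnegative conditional means. For fixed $n$, their second moments are bounded.

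Apply the martingale law of large numbers. By Borel–Cantelli, the length of cycle $m$ and the variation within it are $o(m)$ almost surely. It follows that

$$\liminf_{t\to\infty}\frac1t\log f(t)\ge-\rho_\infty-(C_1+1)\eta\qquad\text{almost surely}.$$

Since $\eta$ is arbitrary, (b) follows. ∎

## References

1. A. Agaskar, C. Wang, Y. M. Lu. Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. *IEEE GlobalSIP*, 2014.
2. M. Aizenman, S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157, 1993.
3. D. Applebaum. *Lévy Processes and Stochastic Calculus*, 2nd ed. Cambridge University Press, 2009.
4. J.-P. Bouchaud, M. Mézard. Wealth condensation in a simple model of economy. *Physica A* 282, 2000.
5. D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *JMLR*, 2025.
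6. J. Cook, B. Derrida. Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. *J. Stat. Phys.* 61, 1990.
7. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
8. C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.
9. Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.
10. D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: general matrices. *Israel J. Math.* 170, 2009.
11. M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
12. L. Hodgkinson, M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
13. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
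14. S. Nishiyama, M. Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320, 2026.
15. C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. *COLT*, 2021. arXiv:2102.04396.
16. C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069, 2022.
17. K. L. Pavasovic, A. Durmus, U. Şimşekli. Approximate heavy tails in offline (multi-pass) stochastic gradient descent. *NeurIPS*, 2023.
18. G. R. Shorack, J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.
19. U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.
20. L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. *NeurIPS*, 2018.
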